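\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Geiringer-like Theorem\\ for Monte Carlo Rollouts with Non-homologous Recombination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
\textbf{Purpose-} Mitavskiy, Rowe and Cannings found the limiting frequency of any schema in an inflated population of rollouts that is recombined indefinitely. We give a short, self-contained proof of their theorem.\\
\textbf{Design/Methodology/Approach-} The error made in extending a schema by one symbol is a sum over pairs of equivalent states. Crossover reverses the sign of each term whose states lie in different rollouts. The other terms together amount to at most one rollout.\\
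\textbf{Findings-} If $b$ rollouts are inflated by a factor of $m$, the product formula for a schema with $\ell$ transitions is accurate to within $(\ell-1)/(bm)$, and it is exact for homologous populations. The order $1/m$ cannot be improved.\\
\textbf{Practical implications-} The inflation factor needed for a prescribed accuracy becomes explicit.\\
\textbf{Originality/value-} One identity replaces the auxiliary Markov chains, lumping quotients and tail estimates of the earlier proof. It treats homologous and non-homologous populations together.
\end{abstract}

\section{Introduction}\label{sec:intro}

Monte Carlo tree search evaluates an action by simulating plays, called rollouts, that begin with it. When two rollouts pass through states which the agent cannot tell apart, exchanging their continuations produces two further plausible rollouts. It is natural to ask what a sample looks like after very many such exchanges. Questions of this kind go back to Geiringer's theorem in population genetics \cite{Geiringer}, and finite population versions for evolutionary algorithms were developed by Mitavskiy and Rowe \cite{MR05,MR06}. For rollouts the answer is the main theorem of Mitavskiy, Rowe and Cannings \cite[Theorem 40]{MRC}. If the sample is first replaced by many copies of itself, then in the long run a rollout looks like a path of the Markov chain whose transition frequencies are those of the sample.

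The proof in \cite{MRC} adds permutations of the rollouts to the recombination operators, so that attention can be confined to the first rollout. It then factors the desired frequency into conditional probabilities and estimates each of them through a lumping quotient of an auxiliary Markov chain. This requires a tail bound on the height of the first rollout, an induction keeping the probabilities of the conditioning events away from zero, and a separate discussion of degenerate cases. Mitavskiy and He \cite{MH} extend the theorem to set covers, with some simplification, by an argument along the same lines. The algorithms that the theorem suggests are described in \cite{MTCRH}. We know of no proof that follows a different plan.

We keep three observations from \cite{MRC}: crossovers are involutions, they preserve transition counts, and one-point crossover of equivalent states is blocked only when they share a rollout. The new step is to count over all rollouts at once, without conditioning. A single rollout may be very long, but all the rollouts together contain each state exactly once. The blocked crossovers can therefore be bounded in \emph{every} population, and no information about heights is needed.

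The remaining ideas are classical. Averaging a function that changes sign under a symmetry is the starting point of Stein's method of exchangeable pairs (see \cite{Chatterjee}). The limit in time is handled by Doeblin's contraction argument, also used in \cite[Section 6]{MRC}, and the usual second moment proof of the strong law of large numbers. The connection between Markov chains and random sequences with prescribed transition counts is familiar from Diaconis and Freedman \cite{DF} and, in finite form, from Zaman \cite{Zaman}. No result of these papers is used below without proof.

\section{Overview}

Section~\ref{sec:framework} recalls the model of \cite{MRC} and ends with the statement of the theorem. Section~\ref{sec:proof} contains the entire proof. A reader who knows that the recombination process equidistributes needs only subsections~\ref{sec:identity} and~\ref{sec:derivation}. Section~\ref{sec:further} is not needed for the theorem. It shows what can be said when the independence assumption on the process is weakened.

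\section{Mathematical Framework, Recombination and Statement of the Theorem}\label{sec:framework}

\subsection{Equivalent States, Rollouts and Crossover}

A \emph{state} is a pair $(i,a)$, also written $ia$, where $i\in\mathbb N$ is its \emph{class} and $a$ belongs to a finite alphabet. States of the same class are \emph{equivalent}. We are also given a set of \emph{actions} and a set $\Sigma$ of \emph{terminal labels}.

\begin{defn}
A \emph{rollout} is a sequence $(\alpha,s_1,\dots,s_r,f)$ made of an action, some states and a terminal label. A \emph{population} is a finite sequence of rollouts in which no state and no terminal label occurs twice. It is \emph{homologous} if equivalent states always occupy the same position in their respective rollouts.
\end{defn}

Throughout, $P$ is a population of $b\ge1$ rollouts.

\begin{defn}
The \emph{inflation} $P_m$ consists of $m$ copies of each rollout of $P$. The states and terminal labels of the copies are tagged with $1,\dots,m$ to keep them distinct, and tagging does not change the class of a state. The \emph{type} of a state is its class, the type of a tagged terminal label is the original label, and the type of an action is the action itself.
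\end{defn}

\begin{defn}\label{def:cross}
Let $x$ and $y$ be equivalent states. If they lie in different rollouts of a population, the \emph{one-point crossover} $\chi_{x,y}$ makes the replacement
\[
(\sigma,x,\tau),\ (\sigma',y,\tau')\quad\longmapsto\quad(\sigma,y,\tau'),\ (\sigma',x,\tau),
\]
where $\sigma,\sigma'$ are the initial and $\tau,\tau'$ the final segments of the two rollouts. The \emph{single position swap} $\nu_{x,y}$ interchanges just $x$ and $y$, provided that both occur in the population. In all other cases these maps do nothing. Both kinds of map are called \emph{crossovers}.
\end{defn}

Let $\Omega=[P_m]$ be the finite set of populations reachable from $P_m$ by crossovers. Every crossover is an involution, so it permutes $\Omega$, and any member of $\Omega$ can be reached from any other. We write $\pi$ for the uniform distribution on $\Omega$ and $\E_\pi$ for the average over $\Omega$.

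\begin{defn}\label{def:process}
Let $\mu$ be a probability distribution on finite sequences of crossovers that gives positive mass to the empty sequence and to every sequence of length one. Applying a $\mu$-random sequence to a population defines a transition matrix $M_\mu$ on $\Omega$. Fix a finite set $\mathcal M$ of such matrices. A \emph{recombination process} consists of random populations $X_0=P_m,X_1,X_2,\dots$ and random matrices $K_0,K_1,\ldots\in\mathcal M$ such that, for every $n$,
\begin{gather}
\Pr(X_{n+1}=R\mid K_n,X_0,\dots,X_n)=K_n(X_n,R)\quad\text{for all }R\in\Omega,\label{eq:step}\\
K_n\text{ is independent of }(X_n,X_{n+1},\dots).\label{eq:indep}
\end{gather}
\end{defn}

This is the process of \cite[Theorem 23]{MRC}, with its transition rule written as a conditional probability. The set $\mathcal M$ and the process may be chosen separately for each $m$.

\subsection{Schemata and Transition Counts}

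\begin{defn}
A \emph{Holland--Poli schema} is a sequence $h=(\alpha,i_1,\dots,i_{k-1},x_k)$, where $\alpha$ is an action, the $i_q$ are classes and $x_k\in\Sigma\cup\{\#\}$. Its \emph{word} $u_0u_1\cdots u_\ell$ is $h$ with the final $\#$, if any, deleted. A rollout \emph{fits} $h$ if its sequence of types begins with this word. For a word $w$, let $N_w(Q)$ be the number of rollouts of $Q$ whose sequence of types begins with $w$. We write $N_h$ when $w$ is the word of $h$. The \emph{frequency of occurrence} of $h$ before time $t$ is
\[
\Phi(P_m,h,t)=\frac1{bmt}\sum_{n=0}^{t-1}N_h(X_n).
\]
\end{defn}

We assume $\ell\ge1$. The schemata $\#$ and $(\alpha,\#)$ have constant frequency, since crossovers do not change the actions.

\begin{defn}
For types $u$ and $v$, let $c(u,v)$ be the number of places in $P$ where an entry of type $u$ is immediately followed by an entry of type $v$. For a class $i$, let $c(i)=\sum_v c(i,v)$, which is the number of states of class $i$ in $P$. Put $p(i,v)=c(i,v)/c(i)$, with $0/0=0$.
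\end{defn}

\subsection{Statement of the Theorem}

\begin{thm}[The Geiringer-like theorem, with an error bound]\label{thm:main}
Let $h$ be a schema with word $u_0\cdots u_\ell$, and let
\[
G(h)=\frac{c(u_0,u_1)}{b}\prod_{q=2}^{\ell}p(u_{q-1},u_q).
\]
For every $m$ and every recombination process, $\Phi(P_m,h,t)$ converges almost surely, as $t\to\infty$, to the constant $\varphi_m(h)=\E_\pi N_h/(bm)$, and
\[
|\varphi_m(h)-G(h)|\le\frac{\ell-1}{bm}.
\]
In particular, $\lim_{m\to\infty}\lim_{t\to\infty}\Phi(P_m,h,t)=G(h)$. If $P$ is homologous, then $\varphi_m(h)=G(h)$ for every $m$.
\end{thm}

\begin{rem}
In the notation of \cite{MRC} we have $c(u,j)=\mathrm{Order}(u\downarrow j,P)$ for a class $j$, and $c(i)=\sum_j\mathrm{Order}(i\downarrow j,P)+i\downarrow_\Sigma(P)$. For $f\in\Sigma$ the count $c(i,f)$ is $0$ or $1$, so $p(i_{k-1},f)$ is the last factor $\mathrm{LF}(P,h)$ of that paper. Thus $G(h)$ is the expression in \cite[Theorem 40]{MRC}, including its convention on vanishing denominators.
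\end{rem}

\section{Deriving the Geiringer-like Theorem}\label{sec:proof}

\subsection{From Time Averages to the Uniform Distribution}

When $\mathcal M$ has one element, the following lemma is the ergodic theorem for an irreducible doubly stochastic matrix. We include the standard argument for the general case.

\begin{lem}\label{lem:time}
Almost surely, $\Phi(P_m,h,t)\to\varphi_m(h)$ as $t\to\infty$.
\end{lem}

\begin{proof}
Put $T_n=\E K_n$. If $\Pr(K_n=M)>0$ and $\Pr(X_n=Q)>0$, then \eqref{eq:step} and \eqref{eq:indep} give $M(Q,R)=\Pr(X_{n+1}=R\mid X_n=Q)$, which does not depend on $M$. So $K_n(X_n,\cdot)=T_n(X_n,\cdot)$ almost surely, and by \eqref{eq:step} the sequence $(X_n)$ is a Markov chain with transition matrices $T_n$.

Each $T_n$ is an average of permutation matrices. Acting on functions, it therefore preserves $\pi$-averages and does not increase the maximum norm. As $\mathcal M$ is finite, there is $\epsilon\in(0,1)$ such that $T_n(Q,R)\ge\epsilon$ for all $n$ whenever $R$ equals $Q$ or is one crossover away from it. Hence, for some $L\ge1$, every product $B$ of $L$ of the $T_n$ has all entries at least $\epsilon^L$. If $\E_\pi g=0$, then $Bg(Q)=\sum_R(B(Q,R)-\epsilon^L)g(R)$, so $\|Bg\|_\infty\le\rho\|g\|_\infty$ with $\rho=1-\epsilon^L$. Consequently
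\begin{equation}\label{eq:mix}
\|T_s\cdots T_{t-1}g\|_\infty\le\rho^{\lfloor(t-s)/L\rfloor}\|g\|_\infty\qquad(s\le t,\ \E_\pi g=0).
\end{equation}

Take $g=N_h/(bm)-\varphi_m(h)$, so that $|g|\le1$, and let $A_t=\frac1t\sum_{n<t}g(X_n)$. The Markov property and \eqref{eq:mix} give $|\E[g(X_s)g(X_t)]|\le\rho^{\lfloor(t-s)/L\rfloor}$, whence $\E A_t^2=O(1/t)$. Thus $\sum_r A_{r^2}^2$ has finite expectation, and $A_{r^2}\to0$ almost surely. Finally, $|A_t|\le|A_{r^2}|+2/r$ for $r^2\le t<(r+1)^2$.
\end{proof}

\subsection{Extending a Schema by One Symbol}\label{sec:identity}

A swap changes no sequence of types, and $\chi_{x,y}$ changes only the predecessors of $x$ and $y$, which it exchanges. Since $x$ and $y$ have the same type, it follows that
\begin{equation}\label{eq:counts}
\text{in every $Q\in\Omega$, type $u$ is immediately followed by type $v$ exactly $m\,c(u,v)$ times.}
\end{equation}
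If $P$ is homologous, crossovers also preserve the position of each state within a rollout. In that case no rollout of any $Q\in\Omega$ contains two equivalent states.

\begin{lem}\label{lem:key}
Let $w$ be a word ending in a class $i$, let $v$ be a class or a terminal label, and put $D=N_{wv}-p(i,v)N_w$. Then $|\E_\pi D|\le1$. If $P$ is homologous, then $\E_\pi D=0$.
\end{lem}

\begin{proof}
Let $C$ be the set of the $m\,c(i)$ states of class $i$ in $P_m$. We may assume $C\neq\emptyset$, since otherwise $D=0$. For $x\in C$ define two indicator functions on $\Omega$:
\begin{align*}
I_x=1&\iff\text{the types in the rollout of $x$, up to and including $x$, spell $w$};\\
J_x=1&\iff\text{the entry following $x$ has type $v$}.
\end{align*}
Then $\sum_xI_x=N_w$ and $\sum_xI_xJ_x=N_{wv}$, while $\sum_xJ_x=p(i,v)|C|$ by \eqref{eq:counts}. Therefore
\begin{equation}\label{eq:key}
|C|\,D=\sum_{x,y\in C}(I_x-I_y)J_x=\sum_{x,y\in C}Z_{x,y}+W.
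\end{equation}
Here $Z_{x,y}$ equals $(I_x-I_y)J_x$ when $x$ and $y$ lie in different rollouts and $0$ otherwise, and $W$ collects the terms in which they lie in the same rollout.

If $x$ and $y$ lie in different rollouts, they still do after $\chi_{x,y}$. This crossover exchanges what precedes them and keeps what follows each of them, so it exchanges $I_x$ with $I_y$ and preserves $J_x$. Thus $Z_{x,y}\circ\chi_{x,y}=-Z_{x,y}$. Since $\chi_{x,y}$ permutes $\Omega$, we get $\E_\pi Z_{x,y}=0$, and so $|C|\,\E_\pi D=\E_\pi W$.

A rollout containing $r$ states of $C$ contributes
\[
r\sum I_xJ_x-\Big(\sum I_x\Big)\Big(\sum J_x\Big)
\]
to $W$, the sums being over those $r$ states. At most one of them has $I_x=1$, since the length of $w$ fixes its position. Both terms of the difference therefore lie in $[0,r]$. Adding over the rollouts gives $|W|\le|C|$. If $P$ is homologous, then $r\le1$ and every contribution is zero.
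\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:derivation}

Lemma~\ref{lem:time} gives the limit in $t$. Put $e_q=\E_\pi N_{u_0\cdots u_q}/(bm)$, so that $e_\ell=\varphi_m(h)$. By \eqref{eq:counts} and lemma~\ref{lem:key},
\[
e_1=\frac{c(u_0,u_1)}{b},\qquad |e_q-p(u_{q-1},u_q)\,e_{q-1}|\le\frac1{bm}\quad(2\le q\le\ell).
\]
Since $0\le p\le1$, induction gives $|e_\ell-G(h)|\le(\ell-1)/(bm)$. If $P$ is homologous, every step is exact and $e_\ell=G(h)$.\qed

\begin{ex}
The order $1/m$ is attained. Let $P$ consist of the single rollout $(\alpha,1a,1a',f)$ and let $h=(\alpha,1,f)$, so that $G(h)=1/2$. In lemma~\ref{lem:key} take $w=\alpha1$ and $v=f$. Then $|C|=2m$ and $N_w=m$. A rollout contributes $0$ to $W$ if it fits $h$, and $-1$ otherwise. Hence $2m(\E_\pi N_h-m/2)=\E_\pi N_h-m$, which gives
\[
\varphi_m(h)=\frac{m-1}{2m-1}=G(h)-\frac1{4m-2}.
\]
\end{ex}

\section{A Further Strengthening: Weaker Independence}\label{sec:further}

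The informal discussion in \cite{MRC} asks only that the chosen matrix be independent of the current population, and the paper does not specify a mode of convergence for $\Phi$. Under that weaker assumption all of theorem~\ref{thm:main} holds for expected frequencies, and the double limit also holds in mean square. For the latter we apply to \eqref{eq:key} the variance identity for exchangeable pairs, as in \cite{Chatterjee}.

\begin{thm}\label{thm:weak}
In definition~\ref{def:process}, replace \eqref{eq:indep} by the assumption that $K_n$ is independent of $X_n$. Then
\[
\lim_{t\to\infty}\E\,\Phi(P_m,h,t)=\varphi_m(h)
\quad\text{and}\quad
\limsup_{t\to\infty}\|\Phi(P_m,h,t)-G(h)\|_{L^2}\le(\ell-1)\sqrt{\frac3{bm}}.
\]
\end{thm}

\begin{proof}
By \eqref{eq:step} and independence, the law of $X_{n+1}$ is the law of $X_n$ multiplied by $T_n=\E K_n$. The proof of \eqref{eq:mix} did not use \eqref{eq:indep}, so the law of $X_n$ tends to $\pi$. This proves the first assertion.

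Let $D$ be as in lemma~\ref{lem:key}. Each rollout contributes $0$, $-p(i,v)$ or $1-p(i,v)$ to $D$, and $\chi_{x,y}$ alters at most two rollouts. Hence $|D|\le bm$ and $|D-D\circ\chi_{x,y}|\le2$. As $\chi_{x,y}$ reverses the sign of $Z_{x,y}$,
\[
\E_\pi[DZ_{x,y}]=\tfrac12\E_\pi[(D-D\circ\chi_{x,y})Z_{x,y}]\le\E_\pi|Z_{x,y}|\le\E_\pi[I_x+I_y].
\]
Multiplying \eqref{eq:key} by $D$ and averaging now gives $\E_\pi D^2\le2\E_\pi N_w+\E_\pi|D|\le3bm$. The induction of subsection~\ref{sec:derivation}, carried out in $L^2(\pi)$, yields
\[
\Big\|\frac{N_h}{bm}-G(h)\Big\|_{L^2(\pi)}\le(\ell-1)\sqrt{\frac3{bm}}.
\]
The left side is the limit of $\|N_h(X_n)/(bm)-G(h)\|_{L^2}$. The triangle inequality, applied to the average over $n<t$, finishes the proof.
\end{proof}

Under the weaker assumption the expectation in the first assertion cannot be dropped, even for a homologous population.

\begin{ex}
Let $P$ consist of $(\alpha,1a,f)$ and $(\beta,1a',f')$ with $\alpha\ne\beta$. Take $m=1$ and $h=(\alpha,1,f)$, so that $G(h)=1/4$. Write $\chi$ and $\nu$ for the crossovers of $1a$ with $1a'$. The set $\Omega$ has four elements, on which the group $\{\mathrm{id},\chi,\nu,\chi\nu\}$ acts simply transitively. So the matrix $U$ with all entries $1/4$ and the matrix $V=(U+\mathrm{Id})/2$ both have the form $M_\mu$.

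Choose $K_n=V$ if $n\ge2$ and $X_n=X_1$, and $K_n=U$ otherwise. From time $1$ onward the construction is symmetric under all permutations of $\Omega$, so $K_n$ is independent of each individual $X_j$. Given $X_1$, however, $(X_n)_{n\ge2}$ is an irreducible Markov chain with stationary mass $2/5$ at $X_1$ and $1/5$ at each other population. Since $N_h$ equals $1$ on two populations and $0$ on the other two, $\Phi(P_1,h,t)$ tends to $3/10$ or to $1/5$, each with probability $1/2$.
\end{ex}

\section{Conclusions}

Once time averages have been replaced by uniform averages, the Geiringer-like theorem for rollouts follows from the identity \eqref{eq:key}. Pairs of equivalent states in different rollouts cancel. Pairs within a rollout cost at most one rollout out of $bm$ for each symbol of the schema, and they cost nothing in a homologous population. This explains why the homologous and non-homologous formulas agree, and it gives the correct order of convergence in the inflation factor.

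\begin{thebibliography}{9}

\bibitem{Chatterjee} Chatterjee, S. (2007). Stein's method for concentration inequalities. \textit{Probability Theory and Related Fields}, \textbf{138}: 305--321.

\bibitem{DF} Diaconis, P. and Freedman, D. (1980). De Finetti's theorem for Markov chains. \textit{Annals of Probability}, \textbf{8}(1): 115--130.

\bibitem{Geiringer} Geiringer, H. (1944). On the probability theory of linkage in Mendelian heredity. \textit{Annals of Mathematical Statistics}, \textbf{15}: 25--57.

\bibitem{MH} Mitavskiy, B. and He, J. (2013). A further generalization of the finite-population Geiringer-like theorem for POMDPs to allow recombination over arbitrary set covers. arXiv:1305.2498.

\bibitem{MR05} Mitavskiy, B. and Rowe, J. (2005). A schema-based version of Geiringer's theorem for nonlinear genetic programming with homologous crossover. \textit{Foundations of Genetic Algorithms 8}. Springer, pages 156--175.

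\bibitem{MR06} Mitavskiy, B. and Rowe, J. (2006). An extension of Geiringer's theorem for a wide class of evolutionary search algorithms. \textit{Evolutionary Computation}, \textbf{14}(1): 87--118.

\bibitem{MRC} Mitavskiy, B., Rowe, J. and Cannings, C. (2012). A version of Geiringer-like theorem for decision making in the environments with randomness and incomplete information. \textit{International Journal of Intelligent Computing and Cybernetics}, doi:10.1108/17563781211208233. Numbered statements refer to arXiv:1110.4657.

\bibitem{MTCRH} Mitavskiy, B., Tuci, E., Cannings, C., Rowe, J. and He, J. (2013). Geiringer theorems: from population genetics to computational intelligence, memory evolutive systems and Hebbian learning. \textit{Natural Computing}, \textbf{12}(4): 473--484.

\bibitem{Zaman} Zaman, A. (1986). A finite form of de Finetti's theorem for stationary Markov exchangeability. \textit{Annals of Probability}, \textbf{14}(4): 1418--1427.

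\end{thebibliography}
\end{document}
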